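# Limits of Inference via Universal LSH Kernel: Tight Memory Bounds for Sketches Trained Before Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

The Representer Sketch of Liu, Coleman and Shrivastava replaces a neural network by an array of counters. It learns weighted points and a linear projection, hashes the points into independent rows with L2 LSH, and answers queries by a median of means. Universality of the kernel shows that some such array is accurate, but not how large it must be. We determine the size, up to a constant in the exponent, for an explicit network with $d$ cosine units of large polynomial frequency on Gaussian inputs. As in the original algorithm, the learned parameters are fixed before the hash functions are drawn. Once $N$ exceeds a polynomial in $d$, the best sketch with $N$ counters explains a $\Theta(\min\{1,\log N/(d\log d)\})$ fraction of the variance with Gaussian hashing, and a $\Theta(\min\{1,\log N/d\})$ fraction with ternary hashing. Consequently, a one-hidden-layer ReLU network of polynomial size can require $d^{\Omega(d)}$ or $2^{\Omega(d)}$ counters, respectively, to beat the zero predictor by one percent. The lower bound allows arbitrary real weights, any projection, any number of concatenated hashes and any number of groups in the median.

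## 1 Introduction

Memory often decides whether a trained network can run on a small device. Most compression methods return another network. Liu, Coleman and Shrivastava [1] proposed to return a hash table instead, and reported memory savings of up to $114\times$ on tabular benchmarks.

**Inference by Sketching:** Their analysis has two steps. The collision kernel of L2 locality-sensitive hashing (LSH) is universal, so a network is close to a weighted kernel sum. A sketch with independent rows then estimates that sum. The first step gives no bound on the weights, so the analysis leaves open whether a small network always has a small sketch.

**The Difficulty:** A lower bound for kernel sums does not settle this question. The decoder takes a median, and the weights could be trained so that the median is accurate even when the kernel sum is not. The two can behave very differently. Let $Z$ be a Bernoulli($p$) variable minus $p$. Its mean is zero for every $p$, but the median of a sum of $m$ copies is an integer minus $mp$, a sawtooth in $p$ with $m$ teeth. Thus a sketch whose rows vary slowly with the query can have a rapidly oscillating output.

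**Our Result:** We show that the median can create such oscillations in only logarithmically many directions at a time. This determines the memory–accuracy curve for the network

$$f(q)=\sqrt{2/d}\,\sum_{j=1}^d\cos(\omega q_j),\qquad q\sim\mathcal N(0,I_d),\qquad \omega\ge d^{C_0},\tag{1}$$

where $C_0$ is a large absolute constant.

**Contribution:** For sketches whose parameters are fixed before hashing, we prove the following.

- The output distribution is locally described by a few polynomial features of the query and a low-degree correction (Section 3.3).
- A sketch with $N\ge\omega$ counters explains as much variance as at most $O(\log N/\log\omega)$ of the $d$ units in (1) under Gaussian hashing, and $O(\log N)$ units under ternary hashing (Section 3.4).
- For $N\ge\omega^{13}$, both bounds are attained, up to constants and until all units are explained, with one hash per row, two columns and a plain mean (Section 4.1).

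## 2 Related Work

### 2.1 Lower Bounds for Approximating Networks

The closest results concern linear methods. Barron's dimension argument [5] and its descendants [6, 7, 8, 9] show that random features can need exponential size to approximate a small network. Ghorbani et al. [10] show that polynomially many random features behave like low-degree polynomials, and our Lemma 1 is in that spirit. Such arguments apply to a sketch with a mean decoder and a fixed projection. They do not apply to a median, whose outputs do not lie in a linear space of small dimension.

Lower bounds for sums of ridge functions [11, 12] do not apply either, since (1) is itself a sum of $d$ ridge functions. Medians are known to outperform means in other sketching and integration problems [13, 14]. We know of no earlier superpolynomial lower bound for approximating a small network by an LSH sketch with the median decoder.

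### 2.2 Locality Sensitive Hashing

**Definition 2.1 (L2 LSH with $R$ columns).** For $x\in\mathbb R^{d'}$, let

$$h(x)=\mathrm{col}\big(\lfloor \mathbf w_1\cdot x+U_1\rfloor,\dots,\lfloor \mathbf w_K\cdot x+U_K\rfloor\big).$$

All ingredients are independent, and each $U_k$ is uniform on $[0,1]$. The entries of the $\mathbf w_k$ are standard normal (*Gaussian hashing* [3]), or equal $-1,0,1$ with probabilities $\frac16,\frac23,\frac16$ (*ternary hashing* [4, 1]). The possibly random map $\mathrm{col}:\mathbb Z^K\to\{1,\dots,R\}$ is such that $\Pr[\mathrm{col}(u)=\mathrm{col}(u')]$ depends only on $u-u'$. Examples are pairwise independent uniform maps and linear maps modulo $R$.

Given the $\mathbf w_k$, the collision probability is a continuous positive definite function of $(\mathbf w_k\cdot(x-x'))_{k\le K}$. Bochner's theorem therefore gives a random $\tau\in\mathbb R^K$, independent of the $\mathbf w_k$, with

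$$\mathcal K(x-x'):=\Pr[h(x)=h(x')]=\mathbb E\,e^{i\zeta\cdot(x-x')},\qquad \zeta=\textstyle\sum_k\tau_k\mathbf w_k.\tag{2}$$

### 2.3 RACE and the Representer Sketch

The sketch of [1] is a weighted version of RACE [2].

**Definition 2.2 (Representer Sketch).** Fix a matrix $A\in\mathbb R^{d\times d'}$, finitely many points $x_j\in\mathbb R^{d'}$ with weights $\alpha_j\in\mathbb R$, and a factorization $L=gm$. Then draw independent copies $h_1,\dots,h_L$ of $h$ and store the $LR$ counters

$$S[l,u]=\sum_j\alpha_j\mathbf 1[h_l(x_j)=u].$$

A query $q$ reads $Z_l(q)=S[l,h_l(A^\top q)]$ and averages these values in $g$ groups of size $m$. The output $\hat f(q)$ is the median of the averages, meaning the $\lceil g/2\rceil$-th smallest.

The case $g=1$ is the plain mean. Every bucket width is covered, by rescaling $A$ and the points.

### 2.4 Sums of Independent Variables

We study the level sets of a characteristic function through their sumsets, as in Halász's method and inverse Littlewood–Offord theory [15, 16]. The conclusion resembles the reduction of additive streaming algorithms to linear sketches [17]. The importance weights in Lemma 5 play the role of those in code and Cayley graph sparsification [18, 19], and we control them with Ginibre's inequality [20]. Restricting Gaussian polynomials to random circles, and the argument of Lemma 6, follow Kane [21, 22]. The main new step is Lemma 3, which shows that the relevant level sets are stable as the query moves.

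## 3 The Memory Cost of Sketching One Hidden Layer

Let $d\ge2$ and let $f$ be as in (1). The risk of a sketch is $\mathbb E(\hat f(q)-f(q))^2$, over both the query and the hash functions. The zero predictor has risk between $1$ and $1+2de^{-\omega^2}$. The letters $c,C$ denote positive absolute constants. Put

$$N=\max\{LR,\omega\},\qquad \ell=\log N,\qquad r^*=\begin{cases}\ell/\log\omega&\text{for Gaussian hashing,}\\ \ell&\text{for ternary hashing.}\end{cases}$$

We will show that the risk is at least $1-Cr^*/d$. In Sections 3.1–3.3 we may therefore assume $r^*\le cd$ for a small $c$. We measure polynomial losses in powers of $B=\lfloor\omega^{1/60}\rfloor$. Taking $C_0$ large makes $B$ exceed any required constant and gives $d,\ell\le\sqrt B$. All proofs are in the appendix.

### 3.1 Ingredient 1: One Row Has Low Degree

Write $Z(q)$ for the value read from one row. The learned projection can magnify a few directions. Along the others, the law of $Z(q)$ changes slowly.

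**Lemma 1.** There is a subspace $V\subset\mathbb R^d$ of codimension at most $Cr^*$ with the following property. For every interval $E$, the function $q\mapsto\Pr[Z(q)\in E]$ is within $\sqrt R\,N^{-10}$, in Gaussian $L^2$ norm, of a function that is a polynomial of degree at most $B^4$ on each translate of $V$.

### 3.2 Ingredient 2: A Fourier Formula for the Median

Let $\beta(u)=\Pr[\mathrm{Bin}(g,u)\ge\lceil g/2\rceil]$, extended by constants outside $[0,1]$. This function is nondecreasing and $g$-Lipschitz.

**Lemma 2.** There are intervals $E_1,\dots,E_n$ with $n\le N^2$, integers $z_1,\dots,z_n$, and functions $\varphi_t$ such that the following holds. With $\mu_a(q)=m\Pr[Z(q)\in E_a]$, the quantity

$$F_t(q)=\int_{-\pi}^{\pi}\varphi_t(s)\exp\Big(\sum_a\mu_a(q)(e^{iz_as}-1)\Big)ds$$

is real, and $|\Pr[\hat f(q)\le t]-\beta(F_t(q))|\le1/N$ for all $q,t$. Moreover, $|\varphi_t|\le\bar\varphi$ for a single function $\bar\varphi$ that is even, nonincreasing in $|s|$, and has integral at most $N^3$.

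These bounds do not depend on the size or precision of the weights.

### 3.3 Bridging the Gap: From One Row to the Whole Sketch

For $\mu\in[0,\infty)^n$, define

$$D_\mu(s)=\sum_a\mu_a(1-\cos z_as).$$

The exponential in Lemma 2 has modulus $e^{-D_\mu(s)}$, so only frequencies with small $D_\mu(s)$ matter. If nearby queries could activate unrelated frequencies, the sketch could assign them unrelated outputs. The next lemma rules this out for most queries.

Let $W(\mu)$ be the smallest $W\in(0,\pi]$ for which the average of $e^{-D_\mu}$ over $[-W,W]$ is at most $N^{-28}$. If there is none, let $W(\mu)=\pi$. Write $\mu\preceq\mu'$ if

$$1+D_\mu(s)\le4\,(1+D_{\mu'}(s))\qquad\text{for all }|s|\le W(\mu).$$

**Lemma 3 (Stability).** Let $P_1,\dots,P_n$ be real trigonometric polynomials of degree at most $B^4$, and put $\mu(\theta)=(|P_a(\theta)|)_a$. There is a set $\mathcal B\subset[0,2\pi)$ of measure at most $B^{-6}$ such that $\mu(\theta)\preceq\mu(\theta')$ whenever $\theta\notin\mathcal B$, $\|\mu(\theta)\|_1\le2N$ and $|\theta'-\theta|\le B^{-22}$.

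Now put $\rho=B^{-23}$ and write the query as $q=q_0+\rho v$. Here $v$ is standard Gaussian in $V$, and $q_0$ is an independent Gaussian vector with the remaining covariance.

**Theorem 1 (Local Structure).** For all $q_0$ outside a set of probability $B^{-2}$, there are a polynomial map $p:V\to\mathbb R^r$ and continuous functions $\Psi_t:\mathbb R^r\times V\to\mathbb R$ such that:

1. The degree of $p$ is at most $B^4$, and $r\le\min\{C\ell/\log\omega,\sqrt B\}$.
2. For each $y\in\mathbb R^r$, the function $\Psi_t(y,\cdot)$ is a polynomial bounded by $\exp(B^{11})$ on the complex ball $|v|\le2B$.
3. For every $t$,
$$\mathbb E_v\big|\Pr[\hat f(q_0+\rho v)\le t]-\beta(\Psi_t(p(v),v))\big|\le CB^{-2}.$$

The dependence on $p(v)$ may oscillate rapidly, as in the sawtooth example. Along the level sets of $p$, the output cannot follow frequency $\omega$. To state this, let $T(v)$ be the orthogonal projection of $\mathbb R^d$ onto $\ker Dp(v)\subset V$, and put $\chi_j(v)=|T(v)e_j|^2$.

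**Lemma 4.** If $p$ and a continuous $\Psi$ satisfy items 1 and 2 of Theorem 1, then for every $j$ and $q_0$,

$$\big|\mathbb E_v\big[\beta(\Psi(p(v),v))\,\chi_j(v)\cos(\omega q_j)\big]\big|\le CB^{-2}.$$

Also, $\chi_j$ agrees almost everywhere with a ratio of polynomials of degree at most $B^5$.

### 3.4 The Whole Recipe

By Lemma 4, only the part $(1-\chi_j)\cos(\omega q_j)$ of unit $j$ can correlate with the sketch. The total weight of these parts is

$$\sum_j(1-\chi_j)=d-\dim\ker Dp\le Cr^*.$$

This leads to our main result.

**Theorem 2 (Memory Lower Bound).** There are absolute constants $C_0,C$ such that, for $d\ge2$ and $\omega\ge d^{C_0}$, every sketch in Definition 2.2 satisfies

$$\mathbb E(\hat f(q)-f(q))^2\ \ge\ \begin{cases}1-\dfrac{C\log N}{d\log\omega}&\text{for Gaussian hashing,}\\[3mm]1-\dfrac{C\log N}{d}&\text{for ternary hashing,}\end{cases}$$

where $N=\max\{LR,\omega\}$.

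The proof does not use the formula for the counters. They may be any fixed function of their own row's hash. Row-wise debiasing, clipping and quantization are therefore covered.

**Corollary 1.** For all large $d$, there is a ReLU network with one hidden layer of $\mathrm{poly}(d)$ units and Gaussian $L^2$ norm $1+o(1)$ with the following property. Every sketch in Definition 2.2 with risk at most $0.99$ against this network has $LR\ge d^{cd}$ under Gaussian hashing, and $LR\ge2^{cd}$ under ternary hashing.

## 4 The Memory–Accuracy Trade-off

### 4.1 A Matching Sketch

**Theorem 3.** Let $d\ge2$, $\omega\ge d^{C_0}$ and $r\in\{1,\dots,d\}$. There is a sketch with $K=1$, $R=2$ and $g=1$ whose risk is at most $1-r/d+\omega^{-1/2}$. It uses $LR\le\omega^{13r}$ counters under Gaussian hashing, and $LR\le(9/4)^r\omega^{11}$ under ternary hashing.

Together, Theorems 2 and 3 give the best value of $1-\text{risk}$ for every budget $N\ge\omega^{13}$.

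| Hashing | Best explained variance with $N$ counters |
|---|---|
| Gaussian | $\Theta(\min\{1,\ \log N/(d\log\omega)\})$ |
| Ternary | $\Theta(\min\{1,\ \log N/d\})$ |

On this network, no choice of training loss, weights, projection, concatenation or grouping improves the exponent of the simplest sketch by more than a constant factor.

### 4.2 Discussion on Limitations

The proof needs independent, identically distributed rows. It does not cover weights fitted to one particular hash seed, or hash functions learned separately for each row. We do not treat sign random projections, or the convention that averages the two middle groups when $g$ is even.

The constant $C_0$ is large and has not been optimized. Our results rule out a general polynomial compression guarantee. They do not contradict the experiments of [1], whose target functions may be much smoother or have few relevant directions.

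## 5 Conclusion

We determined how accurately a Representer Sketch trained before hashing can approximate an explicit network with one hidden layer. The explained variance grows only logarithmically with memory. The median can produce rapid oscillations, but because it acts on sums of identically distributed rows, it does so in only a few directions at a time.

## A Appendix

### A.1 Proof of Lemma 1

By (2), two queries collide with probability $\int e^{i\xi\cdot(q-q')}d\nu(\xi)$, where $\nu$ is the law of $\xi=A\zeta$. Given $\tau$, we can write $\zeta=\varsigma X$ with a constant $\varsigma\ge0$. The coordinates of $X$ are independent, have mean $0$ and variance $1$, and satisfy $\mathbb Ee^{uX_j}\le e^{u^2/2}$. For Gaussian hashing, $X$ is standard normal. For ternary hashing, the bound follows from $\frac23+\frac13\cosh u\le e^{u^2/6}$.

Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $A$, padded with zeros. Put $j_0=\lceil C_1r^*\rceil<d$ for a large constant $C_1$. Let $V$ be the orthogonal complement of the first $j_0$ left singular vectors. Split $\nu=\nu_0+\nu_1$ according to whether $\varsigma\sigma_{j_0}\le B$ or not.

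Let $\phi(q)=\Pr[Z(q)\in E]$, and let $\psi$ be its component of Hermite degree greater than $B^4$ in the $V$ variables. For each $h$, the set $\{q:Z(q)\in E\}$ is a union of at most $R$ buckets. Cauchy–Schwarz gives

$$\|\psi\|^4=\langle\phi,\psi\rangle^2\le R\,\mathbb E_h\sum_{u=1}^R\langle\mathbf 1_{h(A^\top q)=u},\psi\rangle^2=R\int|\langle\psi,e^{i\xi\cdot q}\rangle|^2d\nu(\xi).\tag{3}$$

**The part $\nu_0$.** In the singular basis, each coordinate of the projection $\xi_V$ is subgaussian with variance proxy at most $B^2$. Hence $|\xi_V|^2\le dB^3$ outside $\nu_0$-measure $2de^{-B/2}$. The squared norms of the Hermite components of $e^{i\xi\cdot q}$, graded by degree in $V$, form a Poisson distribution with mean $|\xi_V|^2$. So $\nu_0$ contributes at most

$$(2de^{-B/2}+e^{-B^4})\|\psi\|^2\le N^{-21}\|\psi\|^2$$

to the integral in (3).

**The part $\nu_1$.** Bound an integral operator by its Hilbert–Schmidt norm. The contribution of $\nu_1$ is then at most

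$$\|\psi\|^2\Big(\iint e^{-|\xi-\xi'|^2}d\nu_1(\xi)\,d\nu_1(\xi')\Big)^{1/2}.$$

Given $\tau$ and $\xi'$, we have $|\xi-\xi'|\ge B|MX-y|$, where $M$ has $j_0$ orthonormal rows and $y$ is fixed. For Gaussian $X$, this gives $\mathbb Ee^{-|\xi-\xi'|^2}\le B^{-j_0}$.

For ternary hashing, we use [23, Corollary 2.4]: for such $M$ and $X$, and every $y$,

$$\Pr[|MX-y|<\sqrt{j_0}/2]\le2e^{-cj_0}.$$

The expectation is then at most $2e^{-cj_0}+e^{-B^2j_0/4}$. In both cases it is at most $N^{-42}$ when $C_1$ is large.

Now (3) gives $\|\psi\|^2\le2RN^{-21}\le RN^{-20}$, and $\phi-\psi$ is the required function. ∎

### A.2 Proof of Lemma 2

**Finitely many values.** The measure $\mathbb E\sum_{u\le R}\delta_{S[1,u]}$ has mass $R$ and dominates the law of $Z(q)$ for every $q$. Let $n=\lfloor N^2\rfloor$. Choose quantiles $y_1\le\dots\le y_n$ so that each complementary open interval has mass at most $R/(n+1)$. Put $E_a=[y_a,y_{a+1})$, extending the first and last intervals to infinity, and round the values in $E_a$ to $y_a$.

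Rounding changes the distribution function of $Z(q)$ by at most $R/N^2$. Kolmogorov distance is subadditive under convolution. Let $F_t(q)$ be the probability that $m$ independent rounded values sum to at most $mt$. Then

$$|\Pr[\hat f(q)\le t]-\beta(F_t(q))|\le gmR/N^2\le1/N.$$

**Integer values.** We use the usual weight bound for threshold functions [24]. For each $b\in\mathbb Z^n$ with $\|b\|_1\le2m$, require $b\cdot z\ge1$ if $b\cdot y>0$, and $b\cdot z=0$ if $b\cdot y=0$. This polyhedron contains a multiple of $y$ and contains no line, so it has a vertex. Cramer's rule and clearing denominators give an integer solution with $|z_a|\le(2m+1)^n$. It orders all $m$-term sums as $y$ does.

Let $M=4m(2m+1)^n$. Add a common integer to the $z_a$ so that they lie in $[M,M+M/(2m)]$. A sum of these values now lies in $[mM,mM+M/2]$ exactly when it has $m$ terms. So for each $t$ there is an interval $I_t$ of at most $M$ integers such that, for nonnegative integers $k_a$,

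$$\sum_ak_az_a\in I_t\iff\sum_ak_a=m\ \text{ and }\ \sum_ak_ay_a\le mt.$$

**Inversion.** Take independent $k_a\sim\mathrm{Poisson}(\mu_a(q))$. Their sum equals $m$ with probability $\pi_m=e^{-m}m^m/m!\ge1/(e\sqrt m)$. Conditioned on this event, they are the counts of $m$ rounded rows. Thus $F_t(q)=\Pr[\sum_ak_az_a\in I_t]/\pi_m$.

Fourier inversion gives the stated formula, with

$$\varphi_t(s)=\frac1{2\pi\pi_m}\sum_{j\in I_t}e^{-ijs},\qquad\bar\varphi(s)=\sqrt m\,\min\{M,\pi/|s|\}.$$

Finally, $\int\bar\varphi=2\pi\sqrt m\,(1+\log M)\le N^3$. ∎

### A.3 Proof of Lemma 3

We first assign an importance to each index $a$. We then show that the important polynomials rarely have a nearby root.

For $\kappa\ge0$, let $\mathfrak m_\kappa$ be the probability measure on $[-\pi,\pi]$ with density proportional to $e^{\kappa\cos s}$. For $\mu\in(0,\infty)^n$, define

$$I_\kappa(\mu)=-\log\int e^{-D_\mu}d\mathfrak m_\kappa,\qquad\Pi_\kappa(\mu)=\int_0^1I_\kappa(u\mu)\frac{du}u,\qquad\lambda_a=\mu_a\frac{\partial\Pi_\kappa}{\partial\mu_a}.$$

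**Lemma 5.**

(a) $\Pi_\kappa$ is convex in $(\log\mu_a)_a$. It is continuous and nonincreasing in $\kappa$, and tends to $0$ as $\kappa\to\infty$.

(b) We have $\lambda_a\ge0$ and $\sum_a\lambda_a=I_\kappa(\mu)\le\Pi_\kappa(\mu)$. If $\|\mu\|_1\le2N$, then $\Pi_\kappa(\mu)\le1+I_\kappa(\mu)\log(4N)$.

(c) If $\kappa s_0^2\le\frac12$, then $\mu_a(1-\cos z_as_0)\le32\lambda_a(1+D_\mu(s_0))$.

*Proof.* Write $\langle\cdot\rangle_\mu$ for expectation under the probability measure proportional to $e^{-D_\mu}d\mathfrak m_\kappa$. Ginibre's inequality [20] states that $\mathrm{Cov}(\cos zs,\cos z's)\ge0$ under this measure for all integers $z,z'$. To see it, write the covariance using two independent copies and substitute $(s,s')=(x+y,x-y)$ on the torus. Expanding the exponential then gives a nonnegative combination of squares.

(b) Differentiation gives

$$\lambda_a=\mu_a\int_0^1\langle1-\cos z_as\rangle_{u\mu}\,du\ge0.\tag{4}$$

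The sum over $a$ is $\int_0^1\frac d{du}I_\kappa(u\mu)\,du=I_\kappa(\mu)$. The function $u\mapsto I_\kappa(u\mu)$ is concave, nondecreasing and zero at $0$, so

$$uI_\kappa(\mu)\le I_\kappa(u\mu)\le\min\{I_\kappa(\mu),2u\|\mu\|_1\}.$$

Integrate against $du/u$, splitting at $u=1/(4N)$ for the upper bound.

(a) Consider the Hessian of $\Pi_\kappa$ in the variables $\log\mu_a$. Its off-diagonal entries are nonpositive by Ginibre's inequality. By (b), row $a$ sums to $\partial I_\kappa/\partial\log\mu_a\ge0$. The Hessian is thus symmetric and diagonally dominant with nonnegative diagonal, hence positive semidefinite.

Ginibre's inequality also gives $\partial_\kappa I_\kappa=\langle\cos s\rangle_0-\langle\cos s\rangle_\mu\le0$. Continuity and the limit follow by dominated convergence.

(c) Let $u\le1/(4+4D_\mu(s_0))$, and let $G$ be the periodic density defining $\langle\cdot\rangle_{u\mu}$. Since $G$ is even, its Kullback–Leibler divergence from $G(\cdot+s_0)$ equals

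$$\kappa\langle\cos s\rangle(1-\cos s_0)+\sum_au\mu_a\langle\cos z_as\rangle(1-\cos z_as_0)\le\tfrac12.$$

By Pinsker's inequality, $\min\{G,G(\cdot+s_0)\}$ has mass at least $\frac12$. The function $\phi(s)=1-\cos z_as$ satisfies $\phi(s_0)\le2\phi(s)+2\phi(s+s_0)$. Integrating against that minimum gives $\langle\phi\rangle_{u\mu}\ge\phi(s_0)/8$. Now apply (4). ∎

**Choosing the scale.** Discard the $P_a$ that vanish identically, and ignore the finitely many zeros of the others. Put

$$k=B^4,\qquad\delta=B^{-17},\qquad\Theta=60\ell^2.$$

For $\kappa<0$, set $\Pi_\kappa=\Pi_0-\kappa$ and use the weights $\lambda_a$ of $\kappa=0$. Let $\kappa(\theta)$ be the smallest real number with $\Pi_{\kappa(\theta)}(\mu(\theta))=\Theta$. It exists and is measurable by Lemma 5(a). The corresponding weights $\lambda_a(\theta)$ sum to at most $\Theta$.

Write $|P_a(\theta)|=|Q_a(e^{i\theta})|$, where $Q_a$ is a polynomial of degree at most $2k$. By reflecting roots, we may assume that all its roots lie in the closed unit disc. Call $a$ *unstable at $\theta$* if $Q_a$ has a root within $\delta$ of $e^{i\theta}$. Let $\mathcal B$ be the set of $\theta$ at which the unstable indices have total weight greater than $1/64$.

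**Points outside $\mathcal B$.** Let $\theta\notin\mathcal B$, $\mu=\mu(\theta)$, $\|\mu\|_1\le2N$ and $\kappa=\kappa(\theta)$. We claim that Lemma 5(c) applies to all $|s_0|\le W(\mu)$. This is clear unless $\kappa>0$ and $W_0=(2\kappa)^{-1/2}<\pi$. In that case, Lemma 5(b) gives $I_\kappa(\mu)\ge29\ell$, and $\mathfrak m_\kappa$ has density at least $c/W_0$ on $[-W_0,W_0]$. The average of $e^{-D_\mu}$ on this interval is thus at most $CN^{-29}\le N^{-28}$. Hence $W(\mu)\le W_0$, as claimed.

The unstable indices therefore contribute at most $(1+D_\mu(s))/2$ to $D_\mu(s)$ for $|s|\le W(\mu)$. Since $|\theta'-\theta|\le\delta/(4k)$, every other index satisfies

$$\mu_a(\theta')\ge(1-1/(4k))^{2k}\mu_a(\theta)\ge\mu_a(\theta)/2.$$

Thus $D_{\mu(\theta')}\ge(D_\mu-1)/4$ on this interval, which gives $\mu(\theta)\preceq\mu(\theta')$.

**Points inside $\mathcal B$.** For $\theta\in\mathcal B$, define the subharmonic function

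$$\Phi_\theta(w)=\sum_a\lambda_a(\theta)\log\frac{|Q_a(w)|}{|Q_a(e^{i\theta})|}.$$

At infinity it is at most $\Lambda\log|w|+O(1)$, where $\Lambda=2k\Theta\le120B^5$. It has two further properties:

$$\Phi_\theta(e^{i\theta'})\le0\ \text{ if }\kappa(\theta')\le\kappa(\theta),\qquad\qquad\Phi_\theta((1+\delta)e^{i\theta})\ge\frac{\log2}{128}.\tag{5}$$

For the first, convexity and monotonicity in $\kappa$ give

$$\Phi_\theta(e^{i\theta'})\le\Pi_{\kappa(\theta)}(\mu(\theta'))-\Theta\le0.$$

For the second, every root $w_0$ satisfies $|(1+\delta)e^{i\theta}-w_0|^2\ge|e^{i\theta}-w_0|^2+\delta^2$. So no $|Q_a|$ decreases, and each unstable one grows by a factor of at least $\sqrt2$.

**The measure of $\mathcal B$.** We use the following standard facts [25]. Let $Y$ be a proper compact subset of the unit circle with positive length. The energy $\iint\log\frac1{|x-y|}\,d\sigma\,d\sigma$ has a minimum $\mathcal E(Y)\in[0,\infty)$ over probability measures on $Y$, attained at some $\sigma_Y$. The Green function

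$$G_Y(w)=\mathcal E(Y)-\int\log\frac1{|w-y|}\,d\sigma_Y(y)$$

is positive and harmonic off $Y$. By the Bernstein–Walsh inequality, a subharmonic function on $\mathbb C$ that is nonpositive on $Y$ and at most $\Lambda\log|w|+O(1)$ at infinity is at most $\Lambda G_Y$ off $Y$.

Identify angles with points of the circle, and divide the circle into equal arcs of length between $\delta/2$ and $\delta$. Call an arc *heavy* if it meets $\mathcal B$ in measure greater than $\delta^2$. Select $J$ heavy arcs, a constant fraction of them all, at pairwise distance at least $4\delta$.

By Lusin's theorem, each selected arc contains a compact set $Y_j\subset\mathcal B$ of measure at least $\delta^2$ on which $\kappa$ is continuous. Let $\theta_j$ maximize $\kappa$ on $Y_j$, and order the arcs by increasing $\kappa(\theta_j)$. Normalized length on each $Y_j$ has energy at most $\Upsilon=C\log(1/\delta)$.

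Let $Y=Y_1\cup\dots\cup Y_j$ with $j<J$. By (5) and Bernstein–Walsh, $G_Y((1+\delta)e^{i\theta_{j+1}})\ge c/\Lambda$. Harnack's inequality in the disc of radius $4\delta$ about $e^{i\theta_{j+1}}$ gives $G_Y\ge\epsilon:=c'/\Lambda$ on $Y_{j+1}$.

Mix $\sigma_Y$ with normalized length on $Y_{j+1}$, giving the latter weight $x=\epsilon/(2\Upsilon)\le\frac12$. Then

$$\mathcal E(Y\cup Y_{j+1})\le(1-x)^2\mathcal E(Y)+2x(1-x)(\mathcal E(Y)-\epsilon)+x^2\Upsilon\le\mathcal E(Y)-\frac{\epsilon^2}{4\Upsilon}.$$

The energy starts at most $\Upsilon$ and stays nonnegative, so $J\le1+4\Upsilon^2/\epsilon^2$. Arcs that are not heavy contribute $O(\delta)$ in total. Hence

$$|\mathcal B|\le C\delta\Lambda^2\log^2(1/\delta)\le CB^{-7}\log^2B\le B^{-6}.\qquad∎$$

### A.4 Proof of Theorem 1

We need the fact that a polynomial changes slowly near a typical point.

**Lemma 6.** Let $G$ be a real vector-valued polynomial of degree at most $k$ on $V$, and let $M>0$. With probability at least $1-2dk^3/M$ over standard Gaussian $v$, all complex $u$ satisfy

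$$|G(v+u)-G(v)|\le|G(v)|\sum_{j=1}^k(M\sqrt d\,|u|)^j.$$

*Proof.* Let $\partial$ be a coordinate derivative. For a scalar polynomial $P$, the inequality $|\partial P|>M|P|$ requires a root within $k/M$ on the corresponding complex coordinate line. This has probability at most $k^2/M$.

Suppose that $|\partial G(v)|>M|G(v)|$, and let $\xi$ be an independent standard Gaussian vector. The variables $\xi\cdot(\partial G\pm MG)$ are positively correlated, so $|\xi\cdot\partial G|>M|\xi\cdot G|$ with probability at least $\frac12$. Thus the vector inequality has probability at most $2k^2/M$.

Apply this to every coordinate derivative of $G,\nabla G,\dots,\nabla^{k-1}G$. A union bound gives $\|\nabla^jG(v)\|_F\le(M\sqrt d)^j|G(v)|$ for all $j$. Taylor's formula finishes the proof. ∎

**A common set of frequencies.** Let $P_a$ be $m$ times the approximation from Lemma 1 for $E_a$. Then

$$\mathbb E_q\sum_a|\mu_a-P_a|\le N^2m\sqrt R\,N^{-10}\le N^{-7}.$$

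Call $q$ *accurate* if $\sum_a|\mu_a(q)-P_a(q)|\le N^{-6}$. This fails with probability at most $1/N$. Write $\tilde\mu(v)=(|P_a(q_0+\rho v)|)_a$, $D_v=D_{\tilde\mu(v)}$ and $W_v=W(\tilde\mu(v))$. At an accurate query, $\|\tilde\mu(v)\|_1\le2N$.

Call a pair $(v,v')$ *good* if both queries are accurate, $\tilde\mu(v)\preceq\tilde\mu(v')$ and $\tilde\mu(v')\preceq\tilde\mu(v)$. For independent $v,v'$, the two queries share their $V^\perp$ component. Their $V$ components have the joint law of the points at angles $\theta$ and $\theta+\vartheta$ on the curve $v_1\cos\theta+v_2\sin\theta$. Here $v_1,v_2$ are independent standard Gaussians, $\theta$ is uniform, and $\vartheta=\arccos(1-\rho^2)\le B^{-22}$.

On this curve the $P_a$ are trigonometric polynomials of degree at most $B^4$. By Lemma 3, a pair is bad with probability at most $B^{-6}/\pi+2/N\le B^{-6}$. So outside a set of $q_0$ of probability $B^{-2}$, the conditional probability is at most $B^{-4}$. Fix such a $q_0$.

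The points $v^*$ with $\Pr_v[W_v<W_{v^*}]\le B^{-2}$ have probability at least $B^{-2}$. One of them therefore forms a bad pair with at most a $B^{-2}$ fraction of $v$. Fix it, and put $W=W_{v^*}$ and $D_*=D_{v^*}$. There is then a compact set $\mathcal G\subset\{|v|\le B\}$ of probability at least $1-3B^{-2}$ on which the query is accurate and

$$\tfrac14(1+D_*)\le1+D_v\le4(1+D_*)\qquad\text{on }[-W,W].\tag{6}$$

Let $\Gamma=\{|s|\le W:D_*(s)\le32\ell\}$. This set is compact and symmetric. The average of $e^{-D_*}$ on $[-W,W]$ is at least $N^{-28}$, so

$$|\Gamma|\ge WN^{-28}.\tag{7}$$

**The other frequencies are negligible.** Let $v\in\mathcal G$. On $[-W,W]\setminus\Gamma$, inequality (6) gives $e^{-D_v}\le eN^{-8}$.

If $W<\pi$, then (6) and Hölder's inequality bound the average of $e^{-D_v}$ on $[-W,W]$ by $eN^{-7}$. The function $e^{-D_v}$ has nonnegative Fourier coefficients, and the tent $(1-|s|/W)_+$ has a nonnegative Fourier transform. Their convolution is therefore largest at $0$. It follows that $e^{-D_v}$ has integral at most $CWN^{-7}$ on every interval of length $W$.

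On $[jW,(j+1)W]$ with $j\ge1$, bound $\bar\varphi$ by its average on the preceding interval. Summing over $j$, and including the part inside $[-W,W]$, gives

$$\int_{[-\pi,\pi]\setminus\Gamma}\bar\varphi\,e^{-D_v}\le CN^{-4}.$$

Put $\psi_s(v)=\sum_aP_a(q_0+\rho v)(e^{iz_as}-1)$. At an accurate query, replacing $\mu_a$ by $P_a$ or $|P_a|$ changes the exponent in Lemma 2 by at most $2N^{-6}$. Hence

$$\Big|F_t(q_0+\rho v)-\int_\Gamma\varphi_t(s)e^{\psi_s(v)}ds\Big|\le CN^{-3}\qquad(v\in\mathcal G).\tag{8}$$

**The phases nearly span a small space.** Let $p_s=\mathrm{Im}\,\psi_s$, so that $p_{-s}=-p_s$. Use the supremum norm on $\mathcal G$. For $s\in\Gamma$, inequality (6) gives $|\mathrm{Re}\,\psi_s(v)|\le D_v(s)\le B$.

For complex numbers $w_1,\dots,w_J$ of modulus one, telescoping gives

$$\Big|\prod_jw_j-1-\sum_j(w_j-1)\Big|\le\sum_{j<j'}|w_j-1||w_{j'}-1|\le J\sum_j(1-\mathrm{Re}\,w_j).$$

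Take $w_j=e^{iz_as_j}$, multiply by $|P_a|$, and sum over $a$. We obtain

$$s_1,\dots,s_J\in\Gamma,\quad\sum_js_j=0\quad\Longrightarrow\quad\Big\|\sum_jp_{s_j}\Big\|\le J^2B.\tag{9}$$

Choose $s_1,s_2,\dots\in\Gamma$ greedily, with $s_j$ maximizing the distance $\delta_j$ from $p_{s_j}$ to the span of its predecessors. These distances are nonincreasing. Put $r=\lceil30\ell/\log B\rceil\le\sqrt B$. We claim that $\delta_r\le B^5$.

Suppose not, and consider the translates of $\Gamma$ in $\mathbb R$ given by

$$\Gamma+3\sum_{j\le r}k_js_j,\qquad k\in\{0,\dots,B-1\}^r.$$

If two of them intersect, then $s-s'+3\sum_j(k_j-k_j')s_j=0$ for some $s,s'\in\Gamma$. This relation has at most $3rB+2\le B^2$ terms from $\Gamma$. Let $j$ be the last index with $k_j\ne k_j'$. Applying (9) modulo the span of $p_{s_1},\dots,p_{s_{j-1}}$ gives $3\delta_j-2\delta_j\le B^5$, a contradiction.

The translates are therefore disjoint. There are at least $N^{30}$ of them, and they lie in $[-B^2W,B^2W]$. With (7), this gives $N^2\le2B^2$, which is false. The claim follows.

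**The approximation.** Put $p=(p_{s_1},\dots,p_{s_r})$. For $s\in\Gamma$, we can write

$$\psi_s=i\,\eta_s\cdot p+b_s,\qquad\eta_s\in\mathbb R^r,\qquad\|b_s\|\le2B^5,$$

where $b_s$ is a polynomial of degree at most $B^4$. By compactness, $\eta_s$ can be chosen measurable with finitely many values. For real $y,v$, define

$$\Psi_t(y,v)=\mathrm{Re}\int_\Gamma\varphi_t(s)\,e^{i\eta_s\cdot y}\sum_{j\le B^6}\frac{b_s(v)^j}{j!}\,ds.$$

On $\mathcal G$, truncating the exponential costs at most $N^32^{-B^6}$. So (8) gives $|F_t-\Psi_t(p(v),v)|\le CN^{-3}$ there. Item 3 follows from Lemma 2, the Lipschitz bound $g\le N$, and $\Pr[v\notin\mathcal G]\le3B^{-2}$.

For each $y$, the polynomial $\Psi_t(y,\cdot)$ has degree at most $B^{10}$ and is bounded by $N^3e^{2B^5}$ on $\mathcal G$. The conclusion of Lemma 6 with $M=B^{31}$ holds at some point of $\mathcal G$. Expanding about that point bounds the polynomial on the complex ball $|v|\le2B$ by

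$$2N^3e^{2B^5}B^{33B^{10}}\le e^{B^{11}}.$$

This is item 2. ∎

### A.5 Proof of Lemma 4

Choose a maximal set of components of $p$ whose Jacobian $J$ has $\Delta=\det(JJ^\top)\not\equiv0$. If the set is empty, take $\Delta=1$. Wherever $\Delta\ne0$, maximality gives $\ker J=\ker Dp$.

Let $X(v)=T(v)e_j$. On $V$, the projection onto $\ker J$ is $I-J^\top(JJ^\top)^{-1}J$. Hence $\Delta$ and $\Delta X$ are polynomials of degree at most $2rB^4\le B^5$. Since $\chi_j=e_j\cdot X$, the last assertion of the lemma follows.

**Moving along a level set.** Call $v$ *regular* if $|v|\le B$, $\Delta(v)\ne0$, and the conclusion of Lemma 6 holds for both $\Delta$ and $\Delta X$ with $M=B^{18}$. This fails with probability $O(B^{-2})$.

Around a regular $v$, the field $X$ is holomorphic and bounded by $2$ on the complex ball of radius $B^{-19}$. The solution of

$$\dot v_\tau=X(v_\tau),\qquad v_0=v,$$

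is therefore holomorphic for $|\tau|\le B^{-19}/4$ and stays in the ball of half that radius. There, Cauchy's estimate gives $|\mathrm{div}\,X|\le4dB^{19}$.

For real $0\le\tau\le\tau_0:=B^{-22}$, the flow is injective on regular points. It changes both volume and Gaussian density by factors $1+O(B^{-2})$. The image of Gaussian measure restricted to regular points thus has relative density at most $1+O(B^{-2})$ and mass at least $1-O(B^{-2})$. So for every measurable $H$ with $|H|\le1$,

$$\mathbb E\,H(v)=\mathbb E\Big[\mathbf 1_{\rm regular}\,\frac1{\tau_0}\int_0^{\tau_0}H(v_\tau)\,d\tau\Big]+O(B^{-2}).\tag{10}$$

**Cancellation.** Along the flow, $p(v_\tau)=p(v)$. The function $\tau\mapsto\Psi(p(v),v_\tau)$ is holomorphic and bounded by $e^{B^{11}}$ for $|\tau|\le B^{-19}/4$. On $[0,\tau_0]$, it differs from its real Taylor polynomial $Q$ of degree $B^{11}$ by at most

$$2e^{B^{11}}(4B^{-3})^{B^{11}}\le N^{-2}.$$

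Replacing it by $Q$ inside $\beta$ costs at most $1/N$. Since $\beta$ is monotone with values in $[0,1]$, the function $\beta\circ Q$ has total variation at most $B^{11}$.

With $q=q_0+\rho v_\tau$, we also have

$$\chi_j(v_\tau)\cos(\omega q_j)=\frac1{\omega\rho}\frac d{d\tau}\sin(\omega q_j).$$

Take $H$ in (10) to be the integrand of the lemma. Integration by parts bounds its time average by

$$\frac1N+\frac{B^{11}+2}{\omega\rho\tau_0}=O(B^{-4}),$$

because $\omega\rho\tau_0\ge B^{15}$. ∎

### A.6 Proof of Theorem 2

We may assume $r^*\le cd$. Clip $\hat f$ to $[-\sqrt{2d},\sqrt{2d}]$, an interval containing the range of $f$, and average over the hash functions. The result is

$$\bar f(q)=\sqrt{2d}-\int_{-\sqrt{2d}}^{\sqrt{2d}}\Pr[\hat f(q)\le t]\,dt.\tag{11}$$

By Jensen's inequality, the risk is at least $\|\bar f-f\|^2$.

Let $J_0$ be the set of $j$ for which $e_j$ has distance greater than $\frac13$ from $V$. Then $|J_0|\le9\,\mathrm{codim}\,V$. Write $f=f_0+f_1$, where $f_0$ contains the units in $J_0$. We have

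$$\|f_0\|^2\le\tfrac2d\big(|J_0|+d^2e^{-\omega^2}\big)\le Cr^*/d.$$

Fix $q_0$ as in Theorem 1, and split

$$f_1=\sqrt{2/d}\sum_{j\notin J_0}\chi_j\cos(\omega q_j)+f_2,\qquad f_2=\sqrt{2/d}\sum_{j\notin J_0}(1-\chi_j)\cos(\omega q_j).$$

**The first sum is nearly uncorrelated with the sketch.** Apply Theorem 1 and Lemma 4 at each $t$ in (11), using $\Psi\equiv1$ for the constant term. The expected product of $\bar f$ with the first sum has absolute value at most $CdB^{-2}$.

**The second sum is small.** The diagonal terms of $\mathbb E_vf_2^2$ contribute at most

$$\frac2d\,\mathbb E_v\sum_j(1-\chi_j)\le\frac2d(\mathrm{codim}\,V+r)\le\frac{Cr^*}d.$$

For distinct $j,j'\notin J_0$, write the product of cosines in terms of $\cos(\omega(q_j\pm q_{j'}))$. The projection of $e_j\pm e_{j'}$ onto $V$ has length at least $\sqrt2-\frac23>\frac12$. On almost every line in that direction, $(1-\chi_j)(1-\chi_{j'})$ is a rational function of degree $O(B^5)$ with values in $[0,1]$. Its product with the one-dimensional Gaussian density has total variation $O(B^5)$. Integration by parts bounds each cross term by $O(B^5/(\omega\rho))=O(B^{-32})$. Hence $\mathbb E_vf_2^2\le Cr^*/d$.

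**Conclusion.** Cauchy–Schwarz now gives

$$\mathbb E_v[\bar ff_1]\le C\sqrt{r^*/d}\,(\mathbb E_v\bar f^2)^{1/2}+CdB^{-2}.$$

Average over $q_0$. The exceptional $q_0$ contribute at most $2dB^{-2}$. Adding the contribution of $f_0$ yields

$$\langle\bar f,f\rangle\le C\sqrt{r^*/d}\,\|\bar f\|+CdB^{-2}.$$

Since $\|f\|^2\ge1$ and $dB^{-2}\le r^*/d$,

$$\|\bar f-f\|^2\ge1+\|\bar f\|^2-2C\sqrt{r^*/d}\,\|\bar f\|-2CdB^{-2}\ge1-C'r^*/d.\qquad∎$$

### A.7 Proof of Corollary 1

Take $\omega=d^{C_0}$. Interpolate $\cos(\omega x)$ linearly on $[-\omega,\omega]$ with $O(\omega^3)$ equal pieces of length at most $\omega^{-2}$, and extend it by constants. Using this function in (1) gives a network with $O(d\omega^3)$ ReLU units, within $1/\omega$ of $f$ in Gaussian $L^2$ norm.

A sketch with risk at most $0.99$ against this network has risk at most $0.995$ against $f$ when $d$ is large. Theorem 2 gives $r^*\ge cd$. For large $d$ this forces $N=LR$, and both bounds follow. ∎

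### A.8 Proof of Theorem 3

Let $A^\top q=\omega(q_1,\dots,q_r)$ and $K=1$, and let $\mathrm{col}$ be a uniformly random map into two columns. Given $\mathbf w$, the collision probability is $\frac12+\frac12(1-|\mathbf w\cdot(x-x')|)_+$. So (2) holds with $\zeta=\tau\mathbf w$, where $\tau=0$ with probability $\frac12$ and otherwise has density $(1-\cos\tau)/(\pi\tau^2)$. This density is bounded below on $[1,2]$.

Define

$$\eta=\mathbb E\,e^{-\omega^6|\zeta-e_j|^2/2}\ \ge\ e^{-1/2}\Pr[|\zeta-e_j|\le\omega^{-3}].$$

By symmetry, $\eta$ does not depend on $j\le r$. We bound it in each case.

- For Gaussian hashing, $\zeta$ has density at least $c^r$ on this ball, which contains a cube of side $\omega^{-4}$. Thus $\eta\ge\omega^{-5r}$.
- For ternary hashing, the event $\mathbf w=e_j$, $\tau\in[1,1+\omega^{-3}]$ gives $\eta\ge(2/3)^r\omega^{-4}$.

Let $x\sim\mathcal N(0,\omega^6I_r)$. By (2),

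$$\mathbb E_x\big[\cos(e_j\cdot x)\,\mathcal K(A^\top q-x)\big]=\mathbb E_\zeta\big[\cos(\zeta\cdot A^\top q)\,e^{-\omega^6|\zeta-e_j|^2/2}\big].$$

Divide by $\eta$, and split according to whether $|\zeta-e_j|\le\omega^{-2}$. The result differs from $\cos(\omega q_j)$ by at most

$$|q|/\omega+2e^{-\omega^2/2}/\eta\le(|q|+1)/\omega.$$

Let $f_{\le r}$ consist of the first $r$ units of $f$, and put

$$\alpha(x)=\eta^{-1}\sqrt{2/d}\,\sum_{j\le r}\cos(e_j\cdot x).$$

Then $\mathbb E_x[\alpha(x)\mathcal K(A^\top q-x)]$ is within $O(d/\omega)$ of $f_{\le r}$ in $L^2$, and $|\alpha|\le\sqrt{2d}/\eta$.

Take $L=\lceil\omega^2/\eta^2\rceil$. Sample $L$ independent points $x$, and give each the weight $\alpha(x)/L$. At every query, the resulting kernel sum has variance at most $2d/\omega^2$. We can therefore fix a sample whose kernel sum is within $O(d/\omega)$ of $f_{\le r}$ in $L^2$.

Now draw $L$ rows. Each is unbiased for this kernel sum and bounded by $\sqrt{2d}/\eta$, so their mean has variance at most $2d/\omega^2$. Since $\|f-f_{\le r}\|^2\le1-r/d+2de^{-\omega^2}$, the risk is at most

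$$1-r/d+O(d/\omega)\le1-r/d+\omega^{-1/2}.$$

The sketch has $2L$ counters, and the two lower bounds on $\eta$ give the stated sizes. ∎
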